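# Multitask Learning with Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multitask learning, a classifier for a target task is trained on samples from many sources, usually with only partial knowledge of which sources are useful. When the tasks share an optimal classifier, the best rate is known if the sources are fully ranked, and that rate can be out of reach otherwise. We characterize what is attainable under side information given by any union of transfer, noise, mixture and drift conditions. The characterization holds for every class of VC-dimension at least two and all sample sizes. It also describes the rates that one learner can attain simultaneously over any family of such models. It is tight up to a factor $O(\log^2 m)$, where $m$ is the total sample size. One type of algorithm is always near-optimal: it compares hypotheses under many reweightings of the sources, each penalized by its skewness. Without noise conditions, the characterization becomes a deterministic covering condition, tight up to $O(\sqrt{\log p})$ for $p$ sources. We also derive closed-form rates for symmetric side information, and determine the threshold of every Gaussian combinatorial testing problem up to $O(\sqrt{\log p})$.

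## 1. Motivation

A learner often has data from many sources and little or none from the task it must solve. Even if one classifier is optimal for all of these tasks, some sources may reveal it quickly while others contribute mostly noise.

Hanneke and Kpotufe (2022) found the minimax rate for this scenario when the quality of each source is known, and showed that a ranking of the sources suffices to attain it. They also proved that the rate can be unattainable without such information. Hanneke and Xu (2026) extended the impossibility result to large samples per source. They left open which rates an adaptive learner can attain, and by which algorithm.

In practice, the learner lies between these extremes. Imagine a text classifier trained on one source for each pair of a language and an application. The designer may believe that a few languages and a few applications matter, without knowing which. In other cases, the useful sources are consecutive in time or connected in a network, or the available ranking is only approximate. Each belief is a union of up to exponentially many models, and such unions are not convex. What is such a belief worth? Does each one need its own algorithm?

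We answer both questions with an idea from the agnostic federated learning framework of Mohri, Sivek and Suresh (2019). Their learner does not select one mixture $\lambda$ of the sources. It must do well against a whole set of mixtures, and it discounts each according to its *skewness*, which is one plus the chi-squared divergence between $\lambda$ and the sample proportions. We show that, when the optimum is shared, this device extracts all the usable information, up to logarithmic factors.

This is not evident, since the optimal comparison of two hypotheses can be a complicated nonlinear function of the labels. Our proof rests on the fact that a shared optimum makes all regrets nonnegative. We show that a nonnegative signal that escapes every short list of linear tests escapes all tests, once it is scaled down by a logarithmic factor.

Section 2 reviews earlier work, and Section 3 defines the scenario. Section 4 states the characterization and proves the lower bound. Section 5 gives the matching algorithm. Section 6 derives explicit rates, and Section 7 presents two extensions.

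## 2. Related work

Weighted risk minimization over several sources was analyzed by Crammer, Kearns and Wortman (2008) and Ben-David et al. (2010). Mohri, Sivek and Suresh (2019) made such guarantees uniform over a set of weights, and derived from them a minimax objective with a skewness penalty. They do not assume a shared optimum or study adaptation to the quality of the sources.

The closest results are those of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026). They give matching bounds when the sources are ranked or the Bernstein exponent is one, and impossibility results for particular constructions otherwise. Chakraborty and Maity (2026) study the cost of adaptation in multi-source parameter estimation. Our theorem gives matching bounds for every union of the classes of Hanneke and Kpotufe with transfer exponents at least one, the range of their minimax lower bound. It allows a different noise level for each source and tracks the VC-dimension. Multi-distribution learning (Haghtalab, Jordan and Zhao, 2022; Hanashiro, Shetty and Jaillet, 2026) differs in that the learner chooses the sample sizes.

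Our problem is also related to the detection of an unknown set of elevated Gaussian means. Addario-Berry et al. (2010) gave general upper and lower bounds, which need not match. Thresholds are known for clusters (Arias-Castro, Candès and Durand, 2011), submatrices (Butucea and Ingster, 2013) and, in a Bernoulli model, planted subgraphs (Elimelech and Huleihel, 2025).

Several of our tools are borrowed. The second-moment method for mixtures is classical (Ingster and Suslina, 2003). The alternative between a small cover and a well-spread prior parallels the one for fractional expectation thresholds (Frankston et al., 2021). Maximizing the worst-case expected logarithm of a test statistic follows Grünwald, de Heide and Koolen (2024). Lemma 6 is a reverse hypercontractive inequality in the sense of Mossel, Oleszkiewicz and Sen (2013), and smoothing a test by such an inequality is an idea of Liu, van Handel and Verdú (2020).

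## 3. Learning scenario

Let $\mathcal H$ be a class of $\{\pm1\}$-valued classifiers with VC-dimension $d\ge2$, and let $\mathcal L_{\mathcal D}(h)$ be the zero-one risk of $h$ under $\mathcal D$. We write $c,C,C_0,\dots$ for positive absolute constants and make the usual measurability assumptions.

### 3.1 Instances and profiles

An *instance* consists of a target $\mathcal D_0$, sources $\mathcal D_1,\dots,\mathcal D_p$, and a hypothesis $h^*\in\mathcal H$ that minimizes every $\mathcal L_{\mathcal D_k}$ over $\mathcal H$. The learner receives $m_k$ independent examples from each $\mathcal D_k$, where $m_0\ge0$ and $m_k\ge1$ for $k\ge1$. Set
$$m=\sum_k m_k,\qquad L=\log(6m).$$

The *profile* of $h\in\mathcal H$ is the pair $(v,r)$ of vectors of disagreements and regrets,
$$v_k=\mathcal D_k(h\ne h^*),\qquad r_k=\mathcal L_{\mathcal D_k}(h)-\mathcal L_{\mathcal D_k}(h^*).$$
We have $0\le r_k\le v_k$. Let $\theta_k=r_k/v_k$, with $\theta_k=0$ if $v_k=0$.

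A *model* $\mathcal M$ is a set of instances. Its profiles are those of all hypotheses in all of its instances. A learner *attains* $\epsilon$ on $\mathcal M$ if, on every instance of $\mathcal M$, its regret on the target is at most $\epsilon$ with probability at least $7/8$. The *minimax risk* of $\mathcal M$ is the infimum of the attainable values.

### 3.2 Side information

Side information is the knowledge that the instance belongs to a given model. We require only that the model contain certain elementary instances.

Fix points $x_0,\dots,x_{d-1}$ shattered by $\mathcal H$. For a profile $(v,r)$ and $\sigma\in\{\pm1\}^{d-1}$, define the instance $\mathrm{Cube}(v,r,\sigma)$ by
$$\mathcal D_k(x_0,+1)=1-v_k,\qquad \mathcal D_k(x_j,y)=\frac{v_k+y\sigma_jr_k}{2(d-1)}\quad(1\le j<d).$$
Its optimum has $h^*(x_0)=+1$ and $h^*(x_j)=\sigma_j$. A model is *regular* if it contains $\mathrm{Cube}(tv,tr,\sigma)$ for each of its profiles $(v,r)$, each $t\in(0,1/2]$ and each $\sigma$.

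**Proposition 1.** *Arbitrary unions and intersections of regular models are regular. Each of the following conditions defines a regular model.*

1. *A transfer condition on source $k$: $r_0\le C_\rho r_k^{1/\rho}$ for all $h\in\mathcal H$, where $C_\rho\ge2$ and $\rho\in[1,\infty]$.*
2. *A Bernstein noise condition on domain $k$: $v_k\le C_\beta r_k^\beta$ for all $h\in\mathcal H$, where $C_\beta\ge2$ and $\beta\in[0,1]$.*
3. *A mixture condition $\mathcal D_0=\sum_{k\ge1}\lambda_k\mathcal D_k$, or an upper bound on the total variation distance or density ratio between two domains.*

*Proof.* The first statement is immediate from the definition. Let $(v,r)$ be the profile of some $h$ in an instance that satisfies one of the conditions.

In $\mathrm{Cube}(tv,tr,\sigma)$, a hypothesis that is correct at $x_0$ has profile $(t'v,t'r)$ for some $t'\le1$. Conditions 1 and 2 persist for it because $t'\le (t')^a$ for $a\in[0,1]$, with $0^0=1$. A hypothesis that errs at $x_0$ has all regrets at least $1/2$, so both right-hand sides are at least one.

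For condition 3, draw $(x,y)\sim\mathcal D_k$ and let $\xi=1_{h(x)\ne y}-1_{h^*(x)\ne y}$. If $\xi\ne0$, then with probability $t$ output $(x_j,\xi\sigma_j)$ for a uniform $j\ge1$. In all other cases output $(x_0,+1)$. This Markov kernel does not depend on $k$ and produces the $k$th distribution of the cube instance. A common kernel preserves each relation in condition 3. ∎

The classes of Hanneke and Kpotufe are intersections of conditions 1 and 2. Any partial knowledge of their exponents is a union of such classes, and is therefore regular.

### 3.3 Evidence from reweighting

Suppose that $h$ and $h^*$ disagree on $n_k$ examples from domain $k$. On each of them, the expected difference of losses is $\theta_k$. For weights $u\in[0,1]^{p+1}$, define
$$g_n(u,\theta)=\sum_k n_k\Big(u_k\theta_k-\frac{u_k^2}2\Big).$$
Write $n_ku_k=t\lambda_k$ with $\lambda$ in the simplex, and let $|n|=\sum_kn_k$. Then
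$$g_n(u,\theta)=t\langle\lambda,\theta\rangle-\frac{t^2}{2|n|}\,\mathfrak s\Big(\lambda\,\Big\|\,\frac n{|n|}\Big),\qquad \mathfrak s(\lambda\|\pi)=\sum_k\frac{\lambda_k^2}{\pi_k}.$$
Thus $g_n$ is a mixture regret minus the skewness penalty of Mohri, Sivek and Suresh.

A *weighting rule* $q$ assigns to each count vector $n$ a probability distribution $q_n$ on $[0,1]^{p+1}$. Its *evidence* against a profile is
$$\Psi_q(v,r)=\mathbb E_n\log\mathbb E_{u\sim q_n}e^{g_n(u,\theta)},$$
where the $n_k\sim\mathrm{Bin}(m_k,v_k/2)$ are independent. For a set $\mathcal K$ of profiles, let
$$\Psi(\mathcal K)=\sup_q\inf_{(v,r)\in\mathcal K}\Psi_q(v,r),\qquad \Psi(\emptyset)=\infty.$$
If $q_n$ is uniform on a list, the inner logarithm is at least the best penalized regret on the list minus the logarithm of its length. The definition involves neither random labels nor the class $\mathcal H$.

## 4. Learning bounds

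Our main result states that a set of profiles can be avoided essentially when the evidence against it exceeds the VC-dimension.

**Theorem 2.** *Let $(\mathcal M_i)_{i\in\mathcal I}$ be any family of regular models, and let $\epsilon_i\ge0$. Let $\mathcal K$ be the union over $i$ of the profiles of $\mathcal M_i$ with $r_0>\epsilon_i$.*

*(a) If $\Psi(\mathcal K)\ge C_0dL^2$, then a single learner with output in $\mathcal H$ attains $\epsilon_i$ on $\mathcal M_i$ for every $i$.*

*(b) Otherwise, no learner, even an improper and randomized one, attains $c\epsilon_i/L^2$ on $\mathcal M_i$ for every $i$.*

*Proof.* We use Theorems 5 and 7 below. Choose $C_0$ so that $C_0dL^2$ exceeds the bound of Theorem 7 for $\delta=1/8$. In case (a), some rule has evidence above that bound on all of $\mathcal K$. With probability at least $7/8$, the algorithm using that rule returns a hypothesis whose profile is outside $\mathcal K$.

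In case (b), Theorem 5 applies with $\eta=8c/L^2$ if $c$ is small enough. The profile it provides belongs to some $\mathcal M_i$ and has $r_0>\epsilon_i$. The corresponding cube instance is in $\mathcal M_i$ by regularity. On that instance, the regret exceeds $c\epsilon_i/L^2$ with probability at least $1/6$. ∎

For one model, the theorem places the minimax risk between $c\epsilon^*/L^2$ and $\epsilon^*$, where $\epsilon^*$ is the infimum of the accuracies for which the condition in (a) holds. For the family of all classes of Hanneke and Kpotufe, it describes the rate functions attainable by an adaptive learner, up to the same factor.

The lower bound rests on the following lemma. Its hypothesis concerns linear functions of a random vector, while its conclusion controls the second moment of a likelihood ratio.

**Lemma 3.** *Let $\mu$ be a bounded random vector in $\mathbb R_+^N$, let $\mu'$ be an independent copy, and let $\kappa\ge\log(6N)$. Suppose that*
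$$\mathbb E\, e^{\langle u,\mu\rangle-\|u\|^2/2}\le e^b\quad\text{for all }u\in\mathbb R_+^N.\tag{1}$$
*Then, for $0\le\eta\le1/(16\kappa)$,*
$$\log\mathbb E\,e^{\eta\langle\mu,\mu'\rangle}\le\eta(4b+18\kappa).$$

*Proof.* Taking $u=0$ shows that $b\ge0$. Fix $\ell\ge1$ and let $M=\mathbb E\,\mu^{\otimes\ell}$, so that $\mathbb E\langle\mu,\mu'\rangle^\ell=\|M\|^2$ in the Frobenius norm. For a string $I$ of at most $\ell$ indices, let $M_I$ be the slice of $M$ whose leading indices are $I$. If $|I|<\ell$ and $M_I\ne0$, then
$$w_I=\big(\|M_{Ii}\|/\|M_I\|\big)_{i\le N}$$
is a nonnegative unit vector. Set $w_I=0$ if $M_I=0$, and let $Y=\max_{|I|<\ell}\langle w_I,\mu\rangle$.

We claim that $\langle M_I,\mu^{\otimes(\ell-|I|)}\rangle\le\|M_I\|Y^{\ell-|I|}$. This is clear for $|I|=\ell$. For a shorter string, backward induction and $\mu_i\ge0$ give
$$\sum_i\mu_i\langle M_{Ii},\mu^{\otimes(\ell-|I|-1)}\rangle\le Y^{\ell-|I|-1}\sum_i\mu_i\|M_{Ii}\|\le\|M_I\|Y^{\ell-|I|}.$$
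Taking expectations for the empty string yields $\|M\|^2\le\|M\|\,\mathbb EY^\ell$. Hence $\|M\|^2\le\mathbb EY^{2\ell}$.

By (1) with $u=yw_I$ and Markov's inequality, $\mathbb P(\langle w_I,\mu\rangle\ge y)\le e^{b-y^2/2}$ for $y>0$. There are at most $(2N)^\ell$ strings. Therefore $Y^2/2$ is stochastically dominated by $b+\ell\log(2N)+E$, where $E$ is a standard exponential variable. Since $(\mathbb EE^\ell)^{1/\ell}\le\ell$, we obtain
$$\mathbb E\langle\mu,\mu'\rangle^\ell\le(2b+2\ell\kappa)^\ell.$$

Let $\eta_0=1/(16\kappa)$. Using $y^\ell/\ell!\le2^{-\ell}e^{2y}$,
$$\mathbb E\,e^{\eta_0\langle\mu,\mu'\rangle}\le e^{4\eta_0b}\sum_{\ell\ge0}\big(e^{1/4}/2\big)^\ell\le3e^{4\eta_0b}.$$
For $\eta\le\eta_0$, Jensen's inequality bounds the required logarithm by $(\eta/\eta_0)(\log3+4\eta_0b)\le\eta(4b+18\kappa)$. ∎

Nonnegativity is essential here. A uniform vector in $\{\pm1\}^N$ satisfies (1) with $b=0$, yet the logarithm in the conclusion equals $N\log\cosh\eta$.

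The next lemma is a standard reduction from information to regret.

**Lemma 4.** *Draw $\sigma$ uniformly and, independently, a profile $(v,r)$ from a finitely supported prior. Let $S$ be the sample from $\mathrm{Cube}(v,r,\sigma)$. Let $W$ be a discrete variable independent of $\sigma$, let $P_{\sigma,W}$ be the conditional law of $S$, and let $Q_W$ be a law depending only on $W$. Suppose that*
$$\mathbb E\log\mathbb E_{Q_W}\big(dP_{\sigma,W}/dQ_W\big)^2\le(d-1)/32.\tag{2}$$
*Then, for every learner, on one of these instances the target regret is at least $r_0/4$ with probability at least $1/6$.*

*Proof.* Since the $\sigma_j$ are independent and $W$ is independent of $\sigma$,
$$\sum_jI(\sigma_j;S)\le I(\sigma;S)\le I(\sigma;S\mid W)\le\mathbb E\,\mathrm{KL}(P_{\sigma,W}\|Q_W).$$
By Jensen's inequality, this is at most the left side of (2). By Pinsker's inequality, $\mathbb P(\hat h(x_j)\ne\sigma_j)\ge1/2-\sqrt{I(\sigma_j;S)/2}$. The expected fraction of wrong signs is thus at least $3/8$, so the fraction is at least $1/4$ with probability at least $1/6$. The regret is at least $r_0$ times this fraction. Some fixed instance is at least as bad as the average. ∎

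**Theorem 5.** *Let $\mathcal K$ be a nonempty set of profiles, and let*
$$0<\eta\le\min\Big\{\frac1{16L},\ \frac{d-1}{32(4\Psi(\mathcal K)+30L)}\Big\}.$$
*For every learner, there are $(v,r)\in\mathcal K$ and $\sigma$ such that, on $\mathrm{Cube}(\eta v/2,\eta r/2,\sigma)$, the target regret is at least $\eta r_0/8$ with probability at least $1/6$.*

*Proof.* The weighting rules form a convex set that is compact in the weak topology, and $\Psi_q(v,r)$ is concave and continuous in $q$. The minimax theorem of Fan (1953) permits exchanging maximum and infimum for a payoff that is concave and continuous on a compact convex set and affine in its other argument. Hence there is a finitely supported prior $\pi$ on $\mathcal K$ with
$$\max_q\mathbb E_\pi\Psi_q\le\Psi(\mathcal K)+1.$$
Let $q$ attain this maximum, and set $Z_n(\theta)=\mathbb E_{u\sim q_n}e^{g_n(u,\theta)}$.

Draw $(v,r)\sim\pi$. Mark each sample position of domain $k$ independently with probability $v_k/2$, and let $n$ count the marks. For each $n$ of positive probability, $q_n$ maximizes $\mathbb E[\log Z_n(\theta)\mid n]$. Differentiating in the direction of a point mass at $u$ gives
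$$\mathbb E\big[e^{g_n(u,\theta)}/Z_n(\theta)\,\big|\,n\big]\le1\qquad(u\in[0,1]^{p+1}).$$
This extends to all $u\ge0$, because $\theta_k\le1$ implies that truncating $u_k$ at one does not decrease $g_n$.

Let $J=\lceil\log Z_n(\theta)\rceil$ and $b=J-\log\mathbb P(J\mid n)$. The last display implies
$$\mathbb E\big[e^{g_n(u,\theta)}\mid n,J\big]\le e^b.$$
Thus, given $(n,J)$, the vector $\mu=(\sqrt{n_k}\,\theta_k)_{k:m_k\ge1}$ satisfies (1), in dimension at most $m$. Since $|\log Z_n|\le m/2$, the variable $J$ takes at most $m+1$ values, and its conditional entropy is at most $L$. Hence
$$\mathbb E\,b\le\Psi(\mathcal K)+2+L\le\Psi(\mathcal K)+3L.$$

Now generate the sample. At each marked position of domain $k$, with probability $\eta$, place a uniformly chosen point $x_j$, $j\ge1$, with a label of mean $\sigma_j\theta_k$. Place $(x_0,+1)$ everywhere else. This is a sample from $\mathrm{Cube}(\eta v/2,\eta r/2,\sigma)$.

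Let $W$ consist of the marks and $J$. The law of $\theta$ given $W$ is its law given $(n,J)$. Let $Q_W$ be the law of the sample generated from these marks with $\theta=0$. At a marked position of domain $k$, the product of the likelihood ratios for $\theta$ and $\theta'$ has mean $1+\eta\theta_k\theta'_k$ under $Q_W$. For conditionally independent copies $\theta,\theta'$, it follows that
$$\mathbb E_{Q_W}\Big(\frac{dP_{\sigma,W}}{dQ_W}\Big)^2=\mathbb E\Big[\prod_k(1+\eta\theta_k\theta_k')^{n_k}\,\Big|\,W\Big]\le\mathbb E\big[e^{\eta\langle\mu,\mu'\rangle}\mid W\big].$$
By Lemma 3 with $\kappa=L$, the left side of (2) is at most $\eta(4\Psi(\mathcal K)+30L)$. Lemma 4 gives the result. ∎

## 5. Algorithm

We now turn any weighting rule into a learner.

### 5.1 Regularization

For $\zeta\in\{-1,0,1\}^m$, indexed by domain $k$ and position $i$, let $n_k(\zeta)=\sum_i|\zeta_{k,i}|$ and
$$F(\zeta)=\mathbb E_{u\sim q_{n(\zeta)}}\exp\Big(\sum_{k,i}u_k\zeta_{k,i}-\frac12\sum_kn_k(\zeta)u_k^2\Big).$$
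Let $\xi(h,h')\in\{-1,0,1\}^m$ record the loss of $h$ minus the loss of $h'$ on each example. Then $\log F(\xi(h,h'))$ is a soft maximum, over reweightings, of the empirical regret of $h$ against $h'$ minus the skewness penalty.

The rule may depend erratically on the counts, whereas we need guarantees for all hypotheses at once. We therefore smooth $F$ with a kernel $T$ that acts independently on each coordinate. With probability $1/(2m)$, it replaces the coordinate by a uniform sign. Otherwise, it keeps the coordinate or sets it to zero, with equal probabilities. Let $TF(\xi)$ be the expectation of $F$ after this perturbation of $\xi$. The algorithm returns
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\max_{h'\in\mathcal H}\Phi(h,h'),\qquad\Phi(h,h')=\log TF(\xi(h,h')).$$

Every one-coordinate transition of $T$ has probability at least $1/(4m)\ge e^{-L}$. Consequently, changing one coordinate of $\xi$ changes $\log TF(\xi)$ by at most $L$.

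### 5.2 Analysis

Smoothing converts a bound in expectation into an exponential tail bound, for an arbitrary positive function.

**Lemma 6.** *Let $\xi\in\{-1,0,1\}^m$ have independent coordinates. Let $\xi^\circ$ be obtained by setting each coordinate to zero independently with probability $1/2$. For every positive function $F$ and every $D\ge0$,*
$$\mathbb P\big(\log TF(\xi)\le\mathbb E\log F(\xi^\circ)-\log2-12LD\big)\le e^{-D}.$$

*Proof.* Let $\alpha=1/(12L)$ and $\omega=1-1/(2m)$. We first show, for one coordinate and any real function $f$, that
$$\mathbb E\big(Te^f(\xi)\big)^{-\alpha}\le\omega^{-\alpha}e^{-\alpha\mathbb Ef(\xi^\circ)}.\tag{3}$$
We may assume $f(0)=0$, so that $\mathbb Ef(\xi^\circ)=\mathbb Ef(\xi)/2$. If $\max f\ge2L$, then $Te^f\ge e^{\max f-L}\ge e^{\max f/2}$ everywhere, and (3) follows.

Otherwise, use $Te^f\ge\omega e^{\psi(f)}$, where
$$\psi(a)=\log\frac{1+e^a}2=\frac a2+\log\cosh\frac a2.$$
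For $a\le2L$, we have $|\psi(a)|\le\min\{|a|,2L\}$, and so
$$\alpha\psi(a)^2\le\min\{a^2/12,\ |a|/6\}\le\log\cosh(a/2).$$
Since $\psi\ge-\log2$ and $e^{-y}\le1-y+y^2$ for $y\ge-1$, this gives $e^{-\alpha\psi(a)}\le1-\alpha a/2$. Taking expectations with $a=f(\xi)$ proves (3).

For several coordinates, write $T=T_1\otimes T'$ and condition on the remaining coordinates $\xi'$. Apply (3) to $f(y)=\log T'F(y,\cdot)(\xi')$. Since $\varphi\mapsto\log T'e^\varphi(\xi')$ is convex,
$$\mathbb Ef(\xi_1^\circ)\ge\log T'\tilde F(\xi'),\qquad\tilde F=\exp\mathbb E\log F(\xi_1^\circ,\cdot).$$
Induction on the number of coordinates now yields
$$\mathbb E\,(TF(\xi))^{-\alpha}\le\omega^{-\alpha m}e^{-\alpha\mathbb E\log F(\xi^\circ)}.$$
As $\omega^m\ge1/2$, Markov's inequality gives the lemma. ∎

**Theorem 7.** *For every weighting rule $q$, every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$ the profile $(v,r)$ of $\hat h$ satisfies*
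$$\Psi_q(v,r)\le CL\big(dL+\log(1/\delta)\big).$$

*Proof.* Let $D=C'(dL+\log(1/\delta))$ with $C'$ large, and let $\mathrm{dist}(h,h')=\sum_km_k\mathcal D_k(h\ne h')$. Haussler (1995) showed that an $a$-separated subset of $\mathcal H$, in disagreement probability under any distribution, has at most $e(d+1)(2e/a)^d$ elements. Taking $a=1/m$ and the pooled distribution, every set with pairwise distances above one has at most $\delta e^D/3$ elements.

We next claim that, with probability at least $1-\delta/3$, any two hypotheses at distance at most one disagree on at most $D$ examples. If a pair violates this, it disagrees on at most one point of an independent ghost sample with probability at least $1/2$, by Markov's inequality. Swap each example with its ghost independently with probability $1/2$. By Sauer's lemma, there are at most $(2m+1)^{2d}$ disagreement patterns on the double sample. For a fixed pattern, the event requires more than $D-1$ positions where exactly one of the two points is a disagreement, with at most one of these disagreements landing in the ghost sample. This has probability at most $(m+1)2^{1-D}$. The failure probability is therefore at most $4(m+1)(2m+1)^{2d}2^{-D}\le\delta/3$.

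Fix $h'\in\mathcal H$. The coordinates of $\xi(h^*,h')$ have nonpositive means, and this remains true after the perturbation $T$. Given their support, the perturbed coordinates are independent signs with nonpositive means. Since $\cosh u\le e^{u^2/2}$, we get $\mathbb E\,e^{\Phi(h^*,h')}\le1$. Thus $\Phi(h^*,h')\le D$ with probability at least $1-e^{-D}$.

Let $\mathcal B$ be the set of hypotheses whose profiles have $\Psi_q>16LD$. Fix $h\in\mathcal B$ and let $\xi=\xi(h,h^*)$. The counts of $\xi^\circ$ are independent $\mathrm{Bin}(m_k,v_k/2)$ variables, and its nonzero coordinates in domain $k$ have conditional mean $\theta_k$. Given the support, $\log F$ is a convex function of these coordinates. Jensen's inequality therefore gives $\mathbb E\log F(\xi^\circ)\ge\Psi_q>16LD$. By Lemma 6, $\Phi(h,h^*)>4LD-\log2$ with probability at least $1-e^{-D}$.

Apply these two bounds on maximal subsets of $\mathcal H$ and of $\mathcal B$ with pairwise distances above one. On the event of the claim, passing to any other hypothesis changes $\Phi$ by at most $LD$. With probability at least $1-\delta$, we conclude that
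$$\max_{h'}\Phi(h^*,h')\le2LD\le3LD-\log2<\Phi(h,h^*)\quad\text{for all }h\in\mathcal B.$$
Hence $\hat h\notin\mathcal B$. ∎

## 6. Explicit rates

The characterization simplifies in two broad cases.

### 6.1 Models without noise conditions

Call a model *agnostic* if it contains $\mathrm{Cube}(\frac12\mathbf 1,tr,\sigma)$ for each of its profiles $(v,r)$, each $t\in(0,1/2]$ and each $\sigma$. Transfer conditions define agnostic models by the argument of Proposition 1. Mixture conditions do so because the cube distributions are affine in $r$. The property is preserved by unions and intersections.

For these models, a fixed list of weights can replace the weighting rule.

**Lemma 8.** *Let $K\subseteq\mathbb R_+^N$, $d\ge1$, $\kappa=\log(6N)$ and $b=\lceil6(d+\kappa)\rceil$. At least one of the following holds.*

*(a) There are nonnegative unit vectors $w_1,w_2,\dots$ such that each $\mu\in K$ has $\langle w_j,\mu\rangle>\sqrt{d+\log j}$ for some $j$.*

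*(b) Some finitely supported distribution on $K$ satisfies (1).*

*Proof.* Assume that (b) fails. Let $B=\sqrt{d+\kappa}$ and $R=NB^2$. Start the list with the $N$ coordinate vectors, which handle every $\mu\notin[0,B]^N$. Let $K_1$ contain one of the remaining points from each occupied grid cube of side $N^{-1/2}$. Then $|K_1|\le(1+B\sqrt N)^N<e^R$, and every remaining point is within distance one of $K_1$.

Write $g(u,\mu)=\langle u,\mu\rangle-\|u\|^2/2$. For $\mu\in K_1$, truncating the coordinates of $u$ at $B$ does not decrease $g$. By the minimax theorem, some distribution $q$ on $[0,B]^N$ has $\mathbb E_qe^{g(u,\mu)}\ge e^b$ for all $\mu\in K_1$.

Values $g<b-1$ contribute at most $e^b/2$ to this expectation, and $g\le R/2$. Splitting the other values into unit intervals, we find for each $\mu\in K_1$ an integer $t\ge b-1$ with
$$q\big(g(u,\mu)\ge t\big)\ge e^{b-t}/(6R).$$
Continue the list with normalized independent draws from $q$, replacing a zero draw by any nonnegative unit vector. The first $\lceil6R^2e^{t-b}\rceil$ draws all miss this event with probability at most $e^{-R}$. Hence one realization succeeds for every $\mu\in K_1$.

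The successful vector has index $j\le9R^2e^{t-b}$. Since $\log(9R^2)\le5B^2$, we have $d+\log j\le t$. Moreover, $g(u,\mu)\le\langle w_j,\mu\rangle^2/2$, so $\langle w_j,\mu\rangle\ge\sqrt{2t}$. At points within distance one of $\mu$, the inner product is at least $\sqrt{2t}-1>\sqrt t$, as $t\ge6$. ∎

Let $\bar m=(m_k/m)_k$. For a list $\lambda^1,\lambda^2,\dots$ of mixture weights on the sampled domains, define
$$\Delta_j=C_1\sqrt{\frac{\mathfrak s(\lambda^j\|\bar m)\,(d+\log j)}m}.$$
This has the form of the generalization bound of Mohri, Sivek and Suresh, with $\log j$ in place of the logarithm of the size of a cover.

**Theorem 9.** *Let the models $\mathcal M_i$ be agnostic, and define $\mathcal K$ as in Theorem 2. Suppose that there is a list such that every $(v,r)\in\mathcal K$ has $\langle\lambda^j,r\rangle>\Delta_j$ for some $j$. Then one learner attains $\epsilon_i$ on $\mathcal M_i$ for every $i$. If there is no such list, then no learner attains $c\epsilon_i/\sqrt{\log(2p)}$ on $\mathcal M_i$ for every $i$.*

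*Proof.* Fix $\lambda$ and consider the $\lambda$-weighted empirical risk. Given the sample, its symmetrized process is sub-Gaussian for $\sqrt{\mathfrak s(\lambda\|\bar m)/m}$ times the $L_2$ distance under the distribution whose masses on the examples are proportional to $\lambda_k^2/m_k^2$. Dudley's integral and Haussler's bound show that the expected uniform deviation is at most $C\sqrt{d\,\mathfrak s(\lambda\|\bar m)/m}$.

Apply McDiarmid's inequality to each $\lambda^j$ with failure probability $1/(16j^2)$. For $C_1$ large, with probability at least $7/8$, the uniform deviation for $\lambda^j$ is at most $\Delta_j/4$ for all $j$. Return a hypothesis whose weighted empirical risk is within $\Delta_j/2$ of the minimum for every $j$. On this event $h^*$ qualifies, and the output has $\langle\lambda^j,r\rangle\le\Delta_j$ for all $j$. Its profile is thus outside $\mathcal K$.

Conversely, apply Lemma 8 to the vectors $\mu=(\sqrt{m_k}\,r_k/C_1)_{k:m_k\ge1}$ with $(v,r)\in\mathcal K$. Under the correspondence $w_k\propto\lambda_k/\sqrt{m_k}$, alternative (a) is exactly the existence of a list. If there is none, take the prior from (b) and the instances $\mathrm{Cube}(\frac12\mathbf 1,tr,\sigma)$.

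Let $W$ be constant and let $Q_W$ be the law of the sample for $r=0$. The second moment in (2) equals
$$\mathbb E\prod_k(1+2t^2r_kr_k')^{m_k}\le\mathbb E\,e^{2t^2C_1^2\langle\mu,\mu'\rangle}.$$
For $t=4c/\sqrt{\log(2p)}$ with $c$ small, Lemma 3 bounds its logarithm by $Ct^2(d+\log(2p))\le(d-1)/32$. Lemma 4 gives the result. ∎

### 6.2 Symmetric side information

Suppose that every source has $m_1$ examples and that $m_0=0$. Let $\mathcal C$ be the orbit of a nonempty set of sources under any group of permutations. Consider the model in which, for some unknown $A\in\mathcal C$, each source in $A$ satisfies conditions 1 and 2 of Proposition 1, with exponents $\rho<\infty$ and $\beta$ and constants equal to 2. The other sources may be arbitrarily noisy.

Let $A$ be uniform on $\mathcal C$. For each set $I$ contained in a member of $\mathcal C$, including the empty set, define
$$w^I_k=\mathbb P(k\in A\mid I\subseteq A),\qquad\gamma=\max_I\frac{\|w^I\|^2}{d+|I|}.$$

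**Theorem 10.** *Let $a=\min\{1,(m_1\gamma)^{-1/(2-\beta)}\}$. Assume that $m_1a^\beta\ge1$, which always holds if $\beta=0$. Then the minimax risk lies between $c\,a^{1/\rho}$ and $CL^2a^{1/\rho}$.*

*Proof.* Let $a_+=C_2L^2a$. The upper bound is trivial if $a_+>1$, so assume otherwise. A profile with $r_0>2a_+^{1/\rho}$ has $r_k\ge a_+$ and $\theta_k\ge a_+^{1-\beta}/2$ for all $k$ in some $A\in\mathcal C$.

Let $I$ attain $\gamma$. The conditional mean of $\sum_{k\in A}w_k^I$ given $I\subseteq A$ is $\|w^I\|^2$. By symmetry, for every $A\in\mathcal C$, one of the at most $p^{|I|}$ images $w$ of $w^I$ under the group has $\sum_{k\in A}w_k\ge\|w^I\|^2$.

Let $\nu=\lceil m_1a_+^\beta\rceil\le2m_1a_+^\beta$ and $t=a_+^{1-\beta}/8$. Let $q_n$ choose an image $w$ uniformly and set $u_k=tw_k\min\{1,\nu/n_k\}$. The inequality $\min\{n_k,\nu\}\ge\nu(1-(1-1/\nu)^{n_k})$ implies $\mathbb E\min\{n_k,\nu\}\ge\frac12\min\{\mathbb En_k,\nu\}$. Hence $\theta_k\mathbb E\min\{n_k,\nu\}\ge m_1a_+/4$ for $k\in A$. Keeping only the image suited to $A$,
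$$\Psi_q\ge\|w^I\|^2\Big(\frac{tm_1a_+}4-\frac{t^2\nu}2\Big)-|I|L\ge\frac{(d+|I|)\gamma m_1a_+^{2-\beta}}{64}-|I|L.$$
This is at least $C_0dL^2$ for $C_2$ large, and Theorem 2 gives the upper bound.

For the lower bound, let $A,A'$ be independent and uniform on $\mathcal C$. Then
$$\mathbb E|A\cap A'|^\ell=\sum_{i_1,\dots,i_\ell}\mathbb P(i_1,\dots,i_\ell\in A)^2.$$
Summing over the last index multiplies each term of the previous moment by $\|w^{\{i_1,\dots,i_{\ell-1}\}}\|^2\le\gamma(d+\ell-1)$. The $\ell$th moment is therefore at most $\gamma^\ell d(d+1)\cdots(d+\ell-1)$, and
$$\mathbb E\,e^{y|A\cap A'|}\le(1-y\gamma)^{-d}\qquad(0\le y<1/\gamma).$$
Let $a_-=a/64$. Use the cube instances with $v_k=a_-^\beta/2$ and $r_k=(a_-/2)1_{k\in A}$ for $k\ge1$, and with $v_0=r_0=a_-^{1/\rho}/2$. They belong to the model by the argument of Proposition 1. Relative to the sample law with zero regrets, the second moment is at most $\mathbb E\,e^{y|A\cap A'|}$, where $y=m_1a_-^{2-\beta}/2\le1/(128\gamma)$. Its logarithm is at most $d/127\le(d-1)/32$, so Lemma 4 applies. ∎

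The near-optimal rule guesses a few useful sources and weights every other source by its conditional probability of being useful. The table gives three examples, each with $s$ useful sources.

| The useful sources form | $\gamma$, up to constants |
|---|---|
| an interval of a cycle | $s/d$ |
| a $\sqrt s\times\sqrt s$ submatrix of a $\sqrt p\times\sqrt p$ array | $s/(d+\sqrt s)+s^2/(pd)$ |
| an arbitrary set | $s/(d+s)+s^2/(pd)$ |

For intervals, $\|w^I\|^2\le s$ always, and one known source gives $\|w^I\|^2\ge s/2$. For arbitrary sets, $\|w^I\|^2$ is of order $|I|+s^2/p$. For submatrices, it is the product of two such expressions, one for the rows and one for the columns. When $d$ is constant and $p\ge s^2$, the same $s$ sources are thus worth $s$, $\sqrt s$ or just one known source, depending on the side information.

## 7. Extensions

### 7.1 Combinatorial testing

Let $\mathcal C$ be any nonempty family of nonempty subsets of $\{1,\dots,p\}$, and let $Z$ be a standard Gaussian vector. Addario-Berry et al. (2010) study the problem of distinguishing $Z$ from $Z+a1_A$, with $A\in\mathcal C$ unknown. Let $a^*$ be the infimum of the $a>0$ for which the type I error plus the worst type II error can be made at most $1/2$. Define
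$$\tau=\inf_{\mathcal W}\mathbb E\sup_{w\in\mathcal W}|\langle w,Z\rangle|,$$
where $\mathcal W$ ranges over the subsets of $\mathbb R^p$ that contain, for each $A\in\mathcal C$, a vector with $\sum_{k\in A}w_k\ge1$.

**Corollary 11.** *For every family $\mathcal C$, we have $c\tau/\sqrt{\log(2p)}\le a^*\le8\tau$.*

*Proof.* Given $\mathcal W$, let $\|x\|_{\mathcal W}=\sup_{w\in\mathcal W}|\langle w,x\rangle|$. Reject when this seminorm of the observation exceeds $4\,\mathbb E\|Z\|_{\mathcal W}$. By Markov's inequality and the triangle inequality, both errors are at most $1/4$ once $a>8\,\mathbb E\|Z\|_{\mathcal W}$.

Conversely, apply Lemma 8 with $d=1$ to $\{a1_A:A\in\mathcal C\}$. Under (a), the set $\{aw_j/\sqrt{1+\log j}\}_j$ is admissible, and a union bound on Gaussian tails gives $\tau\le Ca$. Hence (b) holds for $a=\tau/(2C)$. At amplitude $a\sqrt\eta$, the chi-squared divergence of the corresponding mixture from the law of $Z$ is $\mathbb E\,e^{\eta\langle\mu,\mu'\rangle}-1$. By Lemma 3, this is below one for all $\eta\le c'/\log(2p)$. The total variation distance is then below $1/2$. ∎

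### 7.2 Combining beliefs

Suppose that the rules $q^1,q^2,\dots$ were designed for different beliefs, and let $q=\sum_i\pi_iq^i$ for a distribution $\pi$. The definition of the evidence gives $\Psi_q\ge\Psi_{q^i}-\log(1/\pi_i)$. Theorem 7 requires no assumption beyond the shared optimum. A learner can therefore entertain $\exp(dL^2)$ competing beliefs and benefit from whichever is true, at the cost of a constant factor in the evidence required.

## 8. Conclusion

We characterized, up to a factor $O(\log^2m)$, the rates attainable in multitask learning with a shared optimum under any regular side information. Comparing hypotheses under skewness-penalized reweightings attains all of them. In general, the characterization is variational, and we make no claim of computational efficiency. We do not know whether the factor $\log^2m$ can be reduced. Our proof also does not extend to tasks with different optima, where regrets can be negative and Lemma 3 fails.
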